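# The Price of Skewness in Robust PCA: Cube-Root Rates and Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fan, Ma and Yan showed that convex robust PCA attains the oracle error $\sigma\sqrt{nr/p}$ for well-conditioned matrices when the outliers have random signs and the noise is symmetric. We ask what happens when the noise is only centered. With a fraction $\rho$ of outliers, the minimax Frobenius error becomes
$$\sigma\sqrt{nr/p}+\sigma(\rho^2n^2r/p)^{1/3}.$$
More generally, if the first $k$ odd moments of the noise vanish and $\rho$ is constant, the error per entry decays like $(np/r)^{-k/(2k+1)}$. The usual convex program is inconsistent on these noise classes for every fixed tuning. We attain the optimal rates by giving each entry its own random $\ell_1$ weight and then applying a correction step. For bounded rank, the spectral and entrywise rates are also determined, including logarithmic factors. Our upper bounds assume nothing about the singular values.

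**Keywords:** robust principal component analysis, skewed noise, minimax rates, convex relaxation, $\ell_\infty$ guarantees

## 1 Introduction

Many low-rank data matrices, such as ratings and binary responses, carry noise that is centered but skewed. The skew typically changes from entry to entry: a rating with mean near the top of the scale can fall much further than it can rise. This paper studies how such noise interacts with gross outliers.

We observe
$$M_{ij}=L^\star_{ij}+S^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega, \tag{1.1}$$
where $L^\star\in\mathbb R^{n\times n}$ has rank $r$, the matrix $S^\star$ holds outliers of arbitrary size, and $E$ is noise of scale $\sigma$. The goal is to estimate $L^\star$.

### 1.1 A convex program and a symmetry assumption

The standard estimator solves
$$\underset{L,S}{\text{minimize}}\quad \tfrac12\|\mathcal P_\Omega(L+S-M)\|_{\rm F}^2+\lambda\|L\|_*+\tau\|S\|_1. \tag{1.2}$$
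Chen, Fan, Ma and Yan [CFMY21] proved that it matches an oracle who knows $S^\star$, for well-conditioned incoherent matrices of bounded rank. Their theorem uses two symmetries. First, the outliers have random signs, and they show by example that (1.2) needs this. Second, each $E_{ij}$ has a symmetric law, which a footnote notes is needed only at corrupted entries.

The second assumption looks technical, since matrix completion without outliers needs only centered noise. This suggests a question.

> *If the outliers have random signs and the noise is centered and sub-Gaussian, does it matter whether the noise beneath the outliers is symmetric?*

### 1.2 Three different rates

Take $r=1$, no missing data, and a fraction $\rho\asymp1/\log n$ of outliers, as allowed in [CFMY21]. With symmetric noise, (1.2) has Frobenius error $\sigma n^{1/2}$. We prove that, once symmetry is dropped, its worst-case error is at least $\sigma n$, while the best error of any estimator is $\sigma n^{2/3}$. Both statements are up to logarithmic factors. Thus part of the loss belongs to the program, and part is unavoidable.

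### 1.3 Models, assumptions and notation

Fix an integer $k\ge1$. All random variables in the following assumptions are independent.

**Assumption 1 (Incoherence).** The rank-$r$ SVD $L^\star=U\Sigma V^\top$ satisfies $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le\alpha:=\mu r/n$.

**Assumption 2 (Random sampling).** Each $(i,j)$ belongs to $\Omega$ with probability $p$.

**Assumption 3 (Random locations and signs).** For some $0<\rho\le1/2$ and unknown magnitudes $a_{ij}>0$, the entry $S^\star_{ij}$ equals $\pm a_{ij}$ with probability $\rho/2$ each, and is zero otherwise.

**Assumption 4 (Noise of order $k$).** We have $\mathbb E\exp(E_{ij}^2/\sigma^2)\le2$, and $\mathbb EE_{ij}^m=0$ for $m=1,3,\dots,2k-1$.

The case $k=1$ is the model of [CFMY21] with the word "symmetric" deleted. As in that paper, the noise laws are unknown and need not be identical.

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector. The norms $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{2,\infty}$ is the largest row norm. Constants $c,C$, and those hidden in $\lesssim$, depend only on $k$. Throughout, $n$ exceeds a large constant.

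For $N\ge1$, define the rate
$$\varepsilon(N):=\sigma\max\big\{N^{-1/2},\ \rho\,(\rho N)^{-k/(2k+1)}\big\}$$
and the tuning quantities
$$\bar\rho:=\max\{\rho,N^{-1/(2k+2)}\},\qquad h(N):=\sigma(\bar\rho N)^{1/(4k+2)},\qquad v(N):=\sqrt{\bar\rho}\,h(N).$$
Direct substitution gives
$$\varepsilon=v/\sqrt N=\bar\rho\,\sigma^{2k+1}h^{-2k},\qquad \sigma\le v\le h\le N^{1/8}v. \tag{1.3}$$
The function $v(N)$ is nondecreasing. Unless stated otherwise, $N=np/r$.

### 1.4 Main results

We begin with bounded rank and incoherence.

**Theorem 1.** *Let $r,\mu=O(1)$ with $\mu\ge3$, and let $np\ge C\log^3n$. Constants here may also depend on $r$ and $\mu$.*

1. *There is an estimator $\widehat L$, computed by convex programming, such that under Assumptions 1–4, with probability $1-O(n^{-10})$,*
$$\|\widehat L-L^\star\|\le\|\widehat L-L^\star\|_{\rm F}\lesssim n\,\varepsilon(np),\qquad \|\widehat L-L^\star\|_\infty\lesssim\varepsilon(np/\log n).$$
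2. *In each of these three norms, every estimator has error at least of the stated order, with probability at least $3/4$, on some instance obeying Assumptions 1–4.*

The theorem has three consequences.

- *A cube-root rate.* For centered noise, the minimax Frobenius error is of order $\sigma\sqrt{n/p}+\sigma(\rho^2n^2/p)^{1/3}$.
- *A threshold for the outlier fraction.* The oracle rate is attainable exactly when $\rho\lesssim(np)^{-1/(2k+2)}$. For centered noise the threshold is $(np)^{-1/4}$.
- *Odd moments act like smoothness.* For constant $\rho$, the exponent $k/(2k+1)$ is the one for estimating a function with $k$ derivatives. No finite number of vanishing odd moments restores the oracle rate.

The table compares Frobenius errors for $p=1$ and bounded rank, incoherence and condition number.

| | Needs symmetric noise | Error |
|---|---|---|
| [WL17] | no | $\sigma n^{3/2}$ |
| [ANW12] | no | $\sigma\sqrt n+n\sqrt\rho\,(\sigma\sqrt{\log n}+\Vert L^\star\Vert_\infty)$ |
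| [CFMY21] | yes | $\sigma\sqrt n$, for $\rho\lesssim1/\log n$ |
| [dLN+21] | yes | $(\sigma+\Vert L^\star\Vert_\infty)\sqrt n$ |
| This paper, $k=1$ | no | $\sigma\sqrt n+\sigma(\rho n)^{2/3}$, optimal |

The estimator starts from a small change to (1.2). Fix a $C^\infty$ probability density on $\mathbb R$ supported in $[3,4]$, and draw the ratios $\tau_{ij}/h$ from it independently. Then solve
$$\underset{L,S}{\text{minimize}}\quad \tfrac12\|\mathcal P_\Omega(L+S-M)\|_{\rm F}^2+\lambda\|L\|_*+\sum_{i,j}\tau_{ij}|S_{ij}|,\qquad \lambda=C_\lambda v\sqrt{np}. \tag{1.4}$$
The next two theorems allow growing rank, and together they imply Theorem 1.

**Theorem 2.** *Suppose that Assumptions 1–4 hold. For suitable constants $C_\lambda$ and $C_{\sf s}$, the following statements hold with probability $1-O(n^{-10})$.*

1. *If $np\ge C_{\sf s}\mu^2r^2\log^2n$, every minimizer $L_{\sf cvx}$ of (1.4) satisfies*
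$$n^{-2}\|L_{\sf cvx}-L^\star\|_1\lesssim\varepsilon(np/r).$$
2. *If $np\ge C_{\sf s}\mu^3r^4\log^3n$, the output of Algorithm 1 satisfies*
$$\|\widehat L-L^\star\|_{\rm F}\lesssim n\,\varepsilon(np/r),\qquad \|\widehat L-L^\star\|_\infty\lesssim\mu^{3/2}r^2\,\varepsilon\Big(\frac{np}{r\log n}\Big).$$

**Theorem 3.** *Let $np\ge\max\{r,\log n\}$. For every estimator $\widehat L$, there is an instance obeying Assumptions 1–4 on which, with probability at least $1-e^{-nr/32}$, the error $\Delta=\widehat L-L^\star$ satisfies*
$$\min\big\{n^{-2}\|\Delta\|_1,\ n^{-1}\|\Delta\|_{\rm F},\ n^{-1}\sqrt r\,\|\Delta\|\big\}\gtrsim\varepsilon(np/r).$$
*There is also an instance on which $\|\Delta\|_\infty\gtrsim\varepsilon(np/\log n)$ with probability at least $3/4$. Both instances can be chosen with bounded noise, $\mu\le3$, condition number at most $3$, and $\sigma_r(L^\star)$ as large as desired.*

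The mean absolute and Frobenius errors in Theorem 2 are therefore optimal jointly in $n,p,r,\rho$ and $\sigma$.

### 1.5 A peek at the technical approach

This subsection is informal. Take $k=1$, $\sigma=1$ and constant $\rho$.

**Spreading out the corner.** Eliminating $S$ from (1.2) gives a Huber loss, whose derivative has corners at $\pm\tau$. An outlier of size about $\tau$ moves the noise onto a corner. Averaging over its sign removes the even part of the resulting distortion. The odd part responds to skewness and leaves a bias of constant order, however large $\tau$ is. Random thresholds spread the corner over a window of width $h$. The bias falls to $h^{-2}$, while the stochastic error is $h/\sqrt N$. These balance at $N^{-1/3}$.

**Hiding a shift.** For the lower bound, we let the skewness of an entry depend on its outlier magnitude. A skewness profile $f$ changes the marginal law of the data by a third difference of $f$. A shift of the mean by $\theta$ changes it by a first difference. Cancelling one against the other is a discrete Poisson equation. We solve it up to a remainder spread over a window of width $\ell\asymp\theta^{-1/2}$. That remainder costs $\theta^2/\ell^2\asymp\theta^3$ in $\chi^2$ divergence.

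### 1.6 Fixed thresholds

Retuning (1.2) cannot replace the randomization, even when the noise is identically distributed.

**Theorem 4.** *Let $p=1$ and $C/n\le\rho\le1/2$. For any deterministic $\lambda,\tau>0$, there is an instance obeying Assumptions 1–4, with $r=\mu=1$, i.i.d. bounded noise and equal outlier magnitudes, such that with probability at least $1/3$ every minimizer $L$ of (1.2) satisfies*
$$\|L-L^\star\|_{\rm F}\ge n^{-1}\|L-L^\star\|_1\gtrsim\rho\sigma n.$$

For $\rho\asymp1/\log n$, this is as large as the error in the fixed-sign example of [CFMY21, Section 1.6]. The proof is in Appendix E.

## 2 Prior art

Exact recovery without noise goes back to [CLMW11, CSPW11]. The noisy guarantees in [ZLW+10, ANW12, KLT17, WL17] do not rely on symmetric noise, but their error per entry does not vanish when $\rho$ is constant. Shen and Xia [SX23] allow arbitrary corruptions and obtain an error term linear in their fraction.

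The closest results are [CFMY21] and the theorem of d'Orsi et al. [dLN+21]. Both are consistent in the presence of many outliers, and both assume symmetric perturbations. Wang and Fan [WF22] remove symmetry from Huber matrix completion. Their bounds scale with the noise variance, so they do not cover outliers of arbitrary size. We know of no earlier minimax rate for the model studied here.

Choosing a Huber threshold [Hub64] to balance bias and variance is standard under moment assumptions [Cat12, SZF20]. Smoothing a truncation by random perturbation appears in [Hol19]. Diakonikolas et al. [DKPT23] estimate the shift between two samples under oblivious outliers plus centered noise, using a number of samples exponential in the inverse accuracy. For Gaussian noise and outliers of arbitrary sign, Kotekal and Gao [KG25] obtain logarithmic rates for a scalar location.

Our treatment of (1.4) follows the localization and contraction method for Lipschitz losses, as in [ACL19]. Repairing a pilot estimate by regression on fresh samples is also an established idea; see, for example, [KLL+23]. The lower bound uses the classical mixture, Assouad and Fano arguments and a higher-order kernel [Tsy09]. Its new ingredient is the construction in Lemma 2.

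## 3 Architecture of the proof

Let $\psi_t(x)$ be the projection of $x$ onto $[-t,t]$, and let $H_t(x)=\int_0^x\psi_t$ be the Huber function. Put $\xi_{ij}=S^\star_{ij}+E_{ij}$. Minimizing over $S$ turns (1.4) into
$$\underset{L}{\text{minimize}}\quad\sum_{(i,j)\in\Omega}H_{\tau_{ij}}(M_{ij}-L_{ij})+\lambda\|L\|_*. \tag{3.1}$$

### 3.1 Error bounds for the randomized program

The upper bounds use the noise only through independence and the following lemma, proved in Appendix A.

**Lemma 1.** *Let $h,v,\varepsilon$ correspond to any $N\ge1$, and write $\xi=\xi_{ij}$, $\tau=\tau_{ij}$. Then*
$$|\mathbb E\psi_\tau(\xi)|\lesssim\varepsilon,\quad \mathbb E\psi_\tau(\xi)^2\le17v^2,\quad|\psi_\tau(\xi)|\le4h,\quad \mathbb P(|\xi|\le2\sigma)\ge\tfrac13. \tag{3.2}$$
*Moreover, for every $x\in\mathbb R$,*
$$\mathbf 1\{|\xi|\le2\sigma\}H_v(x)\le H_\tau(\xi-x)-H_\tau(\xi)+\psi_\tau(\xi)x\le H_{8h}(x). \tag{3.3}$$

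It leads to a bound in Huber loss, proved in Appendix B.

**Theorem 5.** *If $np\ge C_{\sf s}\mu^2r^2\log^2n$, then with probability $1-O(n^{-10})$ every minimizer of (1.4) satisfies*
$$\sum_{i,j}H_v\big((L_{\sf cvx}-L^\star)_{ij}\big)\lesssim n^2\varepsilon^2.$$

### 3.2 Removing large errors by refitting

Theorem 5 still permits large errors at a few entries. To remove them, we express every row and column as a well-spread combination of the rows or columns of a pilot. Let $J$ be the smallest odd integer above $70\log n$, and set
$$q=\frac p{2J+2},\quad N'=\frac{nq}r,\quad \beta=\min\{\mu r^2,N'^{1/8}\},\quad\eta=\mu r\sqrt{\beta/N'},$$
$$\mathcal W=\{w\in\mathbb R^n:\|w\|\le\sqrt\alpha,\ \|w\|_\infty\le\alpha\}.$$

> **Algorithm 1.** Steps 2 and 3 use thresholds of scale $h(N')$.
>
> 1. Independently assign each observed entry to one of $\Omega_0,\dots,\Omega_J$, with probability $1/(2J+2)$ each. Leave the remaining entries unassigned.
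> 2. Solve (1.4) on $\Omega_0$, with $q$ in place of $p$, to obtain $L^0$.
> 3. For $1\le t\le J$ and each row $i$, choose
> $$\hat w_i^t\in\arg\min_{w\in\mathcal W}\sum_{j:(i,j)\in\Omega_t}H_{\tau_{ij}}\big(M_{ij}-(w^\top L^0)_j\big).$$
> Define $\hat z_j^t$ for column $j$ in the same way, using $L^0z$.
> 4. Set $\widetilde L_{ij}=\operatorname{median}_t\,(\hat w_i^t)^\top L^0\hat z_j^t$.
> 5. Solve (1.4) on all of $\Omega$. Let $\widehat L_{ij}$ be the projection of $(L_{\sf cvx})_{ij}$ onto $[\widetilde L_{ij}-b_0,\widetilde L_{ij}+b_0]$, where $b_0=C_0\eta\,v(N')$.

**Theorem 6.** *For suitable $C_0$, if $np\ge C_{\sf s}\mu^3r^4\log^3n$, then $\|\widetilde L-L^\star\|_\infty\le b_0\le v(N')$ with probability $1-O(n^{-10})$.*

The proof is in Appendix C.

### 3.3 Proof of Theorem 2

Let $\Delta=L_{\sf cvx}-L^\star$. Since $\varepsilon\le v$, we have $H_v(x)\ge\varepsilon|x|-\varepsilon^2/2$. Theorem 5 then gives part 1.

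By Theorem 6, the interval in Step 5 contains $L^\star_{ij}$. Hence
$$|\widehat L_{ij}-L^\star_{ij}|\le\min\{|\Delta_{ij}|,2b_0\}.$$
The entrywise bound follows from $b_0\le C_0\mu^{3/2}r^2\varepsilon(N')$. Also $b_0\le v(N')\le v$ and $\min\{x^2,4v^2\}\le4H_v(x)$. Summing over entries and applying Theorem 5 gives the Frobenius bound. ∎

### 3.4 Proof of Theorem 3

The key step concerns a single entry. It is proved in Appendix D.

**Lemma 2.** *For every $N\ge1$, there are $\theta\gtrsim\varepsilon(N)$ and finitely supported priors $\pi_0,\pi_1$ on pairs (outlier magnitude, noise law) obeying Assumptions 3–4, with the following property. If $F_b$ is the marginal law of $b\theta+S^\star_{ij}+E_{ij}$ under $\pi_b$, then $\chi^2(F_1\|F_0)\le1/(16N)$.*

Partition $[n]$ into sets $I_1,\dots,I_r$ of sizes $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$. For $b\in\{0,1\}^{n\times r}$, put
$$L^b=K\sum_l\mathbf 1_{I_l}\mathbf 1_{I_l}^\top+\theta\sum_{i,l}b_{il}\,e_i\mathbf 1_{I_l}^\top.$$
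These matrices have rank at most $r$. For large $K$, they all have rank $r$, incoherence and condition number at most $3$, and arbitrarily large $\sigma_r$.

At each entry of the block $\{i\}\times I_l$, draw the magnitude and noise law independently from $\pi_{b_{il}}$. It suffices to bound the error probability under such a prior, because some deterministic instance does at least as badly.

**Global norms.** Take $N=np/r$ and $b$ uniform. Given $b$, the blocks are independent. The two possible laws of one block, including its missingness pattern, have Kullback–Leibler divergence at most $(2n/r)\,p/(16N)=1/8$. By Pinsker's inequality, they share a common component of mass $1/2$.

We may therefore generate the data by tossing a fair coin for each block and, on heads, sampling from the common component. Given the coins and the data, the bits of these blocks are independent and uniform. The number of bits missed by any decoder thus dominates $\mathrm{Binomial}(nr,1/4)$. By Hoeffding's inequality, it is at least $nr/8$ with probability at least $1-e^{-nr/32}$.

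Decode each bit by rounding the corresponding block average of $\widehat L$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{\mathbf 1_{I_l}\}$. Each missed bit forces an error of at least $\theta/2$ in a block average, so
$$\|\Delta\Pi\|_1\ge\frac{nr}8\cdot\frac n{2r}\cdot\frac\theta2.$$
The three bounds follow because $\|\Delta\Pi\|_1$ is at most each of $\|\Delta\|_1$, $n\|\Delta\|_{\rm F}$ and $n\sqrt r\|\Delta\|$.

**Entrywise norm.** Take $N=np/\log n$. Let $b$ have a single row of ones, chosen uniformly. These $n$ hypotheses are $\theta$-separated in $\|\cdot\|_\infty$. Each has divergence at most $np/(16N)=(\log n)/16$ from the hypothesis $b=0$. By Fano's inequality, the error is at least $\theta/2$ with probability at least $15/16-\log2/\log n\ge3/4$. ∎

## 4 Discussion

The symmetry assumption of [CFMY21] cannot be removed without changing the minimax rate, and each vanishing odd moment recovers a definite part of the loss. Several questions remain.

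- Theorem 3 uses noise laws that vary between entries. We have not determined the minimax rate for identically distributed skewed noise.
- The Frobenius and entrywise guarantees need $np\gtrsim\mu^3r^4\log^3n$. This is worse in $\mu$ and $r$ than the condition in [CFMY21], although it is free of the condition number. The factor $\mu^{3/2}r^2$ in the entrywise bound is probably not sharp.
- Our tuning uses $\sigma,\rho,p,r,\mu$ and $k$. Data-driven tuning is not studied here, and Theorem 4 does not cover it.

## Appendix A. Proof of Lemma 1

Let $\bar\psi(x)=\mathbb E_\tau\psi_\tau(x)$, so that $\bar\psi'(x)=\mathbb P(\tau>|x|)$. Then $\bar\psi$ is smooth and odd, equals $x$ on $[-3h,3h]$, and satisfies $\|\bar\psi^{(2k+1)}\|_\infty\lesssim h^{-2k}$.

For every $a$, the function $\phi_a(x)=\frac12[\bar\psi(x+a)+\bar\psi(x-a)]$ is odd. Its Taylor polynomial of degree $2k$ at zero therefore contains only $x,x^3,\dots,x^{2k-1}$. Assumption 4 gives
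$$|\mathbb E\phi_a(E_{ij})|\lesssim\sigma^{2k+1}h^{-2k}.$$
For uncorrupted entries, use $|\bar\psi(x)-x|\le|x|^{2k+3}h^{-2k-2}$ and $\mathbb EE_{ij}=0$. Since $\sigma^2/h^2\le\bar\rho$, we obtain
$$|\mathbb E\psi_\tau(\xi)|\lesssim(\rho+\sigma^2/h^2)\,\sigma^{2k+1}h^{-2k}\le2\varepsilon.$$
Next, $|\psi_\tau|\le4h$ and $\mathbb E\psi_\tau(\xi)^2\le\sigma^2+16\rho h^2\le17v^2$. Also $\mathbb P(|\xi|\le2\sigma)\ge\frac12(1-2e^{-4})\ge\frac13$.

The middle term of (3.3) is $\int_0^x[\psi_\tau(\xi)-\psi_\tau(\xi-t)]\,dt$. The integrand has the sign of $t$, and its modulus is at most $\min\{|t|,8h\}$. If $|\xi|\le2\sigma$, then $|\xi|\le\tau-v$, so the modulus is at least $\min\{|t|,v\}$. ∎

## Appendix B. Analysis of the convex program (Proof of Theorem 5)

Let $\mathcal T=\{UA^\top+BV^\top\}$ be the tangent space at $L^\star$, and write $\mathcal H(\Delta)=\sum H_v(\Delta_{ij})$. Split $\Delta=\Delta^{\sf s}+\Delta^{\sf b}$ with $\Delta^{\sf s}_{ij}=\psi_v(\Delta_{ij})$. Then
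$$\mathcal H(\Delta)=\tfrac12\|\Delta^{\sf s}\|_{\rm F}^2+v\|\Delta^{\sf b}\|_1. \tag{B.1}$$
For a constant $K$ to be chosen, define
$$\mathcal N(\Delta)=p\mathcal H(\Delta)+\lambda\|\mathcal P_{\mathcal T^\perp}\Delta\|_*,\qquad R=Kpn^2\varepsilon^2=Knrv^2,\qquad\mathcal B=\{\mathcal N\le R\}.$$
By (B.1), every matrix $A$ and every $\Delta\in\mathcal B$ satisfy
$$|\langle A,\Delta\rangle|\le\|A\|_{\rm F}\sqrt{2R/p}+\|A\|_\infty R/(pv). \tag{B.2}$$

**Step 1: random linear forms.** Let $A$ have independent centered entries, with variances at most $17pv^2$ and moduli at most $8h$. Set $d=\lceil10\log n\rceil$.

We use the following consequence of [BvH16, Corollary 3.12 and Remark 3.13]. An $n\times n$ matrix with independent centered entries, of variance at most $s^2$ and modulus at most $b$, has norm above $Cs\sqrt n+t$ with probability at most $2ne^{-ct^2/b^2}$. Together with (1.3) and $np\ge\log^2n$, this gives
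$$\big\|\,\|A\|\,\big\|_{L^d}\lesssim v\sqrt{np}+h\sqrt{\log n}\lesssim v\sqrt{np}.$$
By incoherence, $\mathcal P_{\mathcal T}(e_ie_j^\top)$ has squared Frobenius norm and largest entry at most $2\alpha$. Bernstein's inequality and a union bound yield
$$\big\|\,\|\mathcal P_{\mathcal T}A\|_\infty\big\|_{L^d}\lesssim v\sqrt{p\alpha\log n}+h\alpha\log n\lesssim pv\,C_{\sf s}^{-1/2}.$$
Apply (B.2) to $\mathcal P_{\mathcal T}A$, whose Frobenius norm is at most $\sqrt{2r}\|A\|$. Since $|\langle A,\mathcal P_{\mathcal T^\perp}\Delta\rangle|\le\|A\|R/\lambda$ on $\mathcal B$, we conclude that
$$\Big\|\sup_{\Delta\in\mathcal B}|\langle A,\Delta\rangle|\Big\|_{L^d}\lesssim\big(C_\lambda^{-1}+K^{-1/2}+C_{\sf s}^{-1/2}\big)R. \tag{B.3}$$

**Step 2: a lower bound on the objective.** Set $G_{ij}=\psi_{\tau_{ij}}(\xi_{ij})$ and $\omega_{ij}=\mathbf 1\{|\xi_{ij}|\le2\sigma\}$ on $\Omega$, and set both to zero elsewhere. Let $\mathcal F(\Delta)$ be the objective (3.1) at $L^\star+\Delta$ minus its value at $L^\star$.

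Use (3.3), the bound $\mathbb E\omega_{ij}\ge p/3$, and the subgradient inequality
$$\|L^\star+\Delta\|_*-\|L^\star\|_*\ge\langle UV^\top,\Delta\rangle+\|\mathcal P_{\mathcal T^\perp}\Delta\|_*.$$
They give $\mathcal F(\Delta)\ge\frac13\mathcal N(\Delta)-Z_1-Z_2-Z_3$ on $\mathcal B$, where
$$Z_1=\sup_{\mathcal B}|\langle G-\mathbb EG,\Delta\rangle|,\qquad Z_2=\sup_{\mathcal B}\Big|\sum_{i,j}(\omega_{ij}-\mathbb E\omega_{ij})H_v(\Delta_{ij})\Big|,$$
$$Z_3=\sup_{\mathcal B}|\langle\lambda UV^\top-\mathbb EG,\Delta\rangle|.$$

**Step 3: the three error terms.** By (3.2), the bound (B.3) applies to $Z_1$.

The function $H_v$ is $v$-Lipschitz and vanishes at zero. Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12] bound $\|Z_2\|_{L^d}$ by four times the left side of (B.3), with $A_{ij}=\pm v\omega_{ij}$ and independent random signs.

The matrix in $Z_3$ has Frobenius norm at most $(C_\lambda+C)v\sqrt{npr}$. Its entries are at most $\lambda\alpha+Cp\varepsilon$ in modulus. Hence (B.2) gives
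$$Z_3\le(C_\lambda+C)\big(\sqrt{2/K}+C_{\sf s}^{-1/2}\big)R.$$

Choose $C_\lambda$ large, and then choose $K$ and $C_{\sf s}$ large. Markov's inequality for $d$-th moments gives $Z_1+Z_2+Z_3\le R/4$ with probability $1-O(n^{-10})$. On this event, $\mathcal F>0$ wherever $\mathcal N=R$. Since $\mathcal F$ is convex with $\mathcal F(0)=0$, and $\mathcal N$ is continuous, every minimizer has $\mathcal N<R$. ∎

## Appendix C. Analysis of the refit (Proof of Theorem 6)

In this appendix $h,v,\varepsilon$ are evaluated at $N'$. The sample size condition gives $N'\gtrsim C_{\sf s}(\mu r)^3$. Thus $\eta^2\le\mu^2r^2N'^{-7/8}$ can be made smaller than any given constant.

Theorem 5 applies at sampling rate $q$. By (B.1), with probability $1-O(n^{-10})$ the pilot error $D=L^0-L^\star$ satisfies
$$\|D^{\sf s}\|_{\rm F}^2+v\|D^{\sf b}\|_1\lesssim n^2\varepsilon^2. \tag{C.1}$$
Put $s_j=\sqrt\alpha\|D^{\sf s}e_j\|$, $m_j=\alpha\|D^{\sf b}e_j\|_1$ and $\mathcal E=\mu r^2v^2$. On the event (C.1),
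$$\sup_{w\in\mathcal W}|(w^\top D)_j|\le s_j+m_j,\qquad q\sum_j(s_j^2+vm_j)\lesssim q\alpha n^2\varepsilon^2=\mathcal E. \tag{C.2}$$

Fix a row $i$ and a group $t\ge1$. Write
$$\chi_j=\mathbf 1\{(i,j)\in\Omega_t\},\qquad\omega_j=\chi_j\mathbf 1\{|\xi_{ij}|\le2\sigma\},\qquad g_j=\chi_j\psi_{\tau_{ij}}(\xi_{ij}).$$
The matrix $V^\top\mathrm{diag}(\omega)V$ is a sum of independent positive semidefinite terms of norm at most $\alpha$, with mean at least $(q/3)I$. The matrix Chernoff bound [Tro12] gives
$$V^\top\mathrm{diag}(\omega)V\succeq(q/6)I, \tag{C.3}$$
except with probability $re^{-q/(24\alpha)}\le n^{-13}$. A union bound covers all groups and rows, as well as the analogous events for columns.

**Step 1: most groups are good.** Condition on the locations, values and thresholds in groups $0,\dots,t-1$, and suppose that (C.1) holds. Each entry outside those groups belongs to $\Omega_t$ independently, with probability $q/(1-tq)\le2q$. Its perturbation and threshold keep their original laws.

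The $g_j$ are therefore conditionally independent, with $\mathbb Eg_j^2\lesssim qv^2$ and $\mathbb E|g_j|\lesssim qv$. Moreover $\|\mathbb Eg\|^2\lesssim nq^2\varepsilon^2=qrv^2$. It follows that
$$\mathbb E\|V^\top g\|^2\lesssim qrv^2,\qquad\alpha\,\mathbb E\|D^{\sf s}g\|^2\lesssim\alpha qrv^2\|D^{\sf s}\|_{\rm F}^2\lesssim\mathcal E^2.$$
By (C.2) and Markov's inequality, with conditional probability at least $0.9$,
$$\|V^\top g\|\lesssim v\sqrt{qr},\qquad\sqrt\alpha\|D^{\sf s}g\|+\sum_jm_j|g_j|+\sum_j\chi_j(s_j^2+vm_j)\lesssim\mathcal E. \tag{C.4}$$

Call group $t$ *good for $(i,j)$* if (C.4) holds for row $i$ and its analogue holds for column $j$. This has conditional probability at least $0.8$. By the Azuma–Hoeffding inequality, more than half of the groups are good, except with probability $e^{-0.18J}\le n^{-12}$. We take a union bound over $(i,j)$.

**Step 2: one regression in a good group.** Write $\hat w=\hat w_i^t$ and $u=\Sigma U^\top(\hat w-e_i)$. The error in the fitted row is $Vu+D^\top\hat w$. The competitor $w^\star=UU^\top e_i$ lies in $\mathcal W$ and has error $D^\top w^\star$. Optimality and (3.3) imply
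$$\sum_j\omega_jH_v\big((Vu+D^\top\hat w)_j\big)\le\langle V^\top g,u\rangle+(\hat w-w^\star)^\top Dg+\sum_j\chi_jH_{8h}(s_j+m_j).$$
The middle term on the right is $O(\mathcal E)$ by (C.4). Every Huber function satisfies $H(x+y)\le2H(x)+2H(y)$. The last term is therefore at most a constant times
$$\sum_j\chi_js_j^2+\min\Big\{\Big(\sum_j\chi_jm_j\Big)^2,\ h\sum_j\chi_jm_j\Big\}\lesssim\beta\mathcal E.$$
The same inequality for $H$, with $H_v\le H_{8h}$, removes $D^\top\hat w$ from the left side:
$$\sum_j\omega_jH_v((Vu)_j)\lesssim v\sqrt{qr}\,\|u\|+\beta\mathcal E. \tag{C.5}$$

Let $y=\sqrt\alpha\|u\|/v$, so that $\|Vu\|_\infty\le vy$. Use (C.3) and $H_v(x)\ge\frac12\min\{x^2,v|x|\}$. The left side of (C.5) is then at least $\frac{qv^2}{12\alpha}\min\{y^2,y\}$. Dividing through gives
$$\min\{y^2,y\}\lesssim\eta y+\eta^2.$$
Since $\eta$ is small, $y\lesssim\eta$. Thus $\sqrt\alpha\|u\|\lesssim\eta v$. The same bound holds for $u'=\Sigma V^\top(\hat z-e_j)$, where $\hat z=\hat z_j^t$.

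**Step 3: combining a row and a column.** We have
$$\hat w^\top L^0\hat z-L^\star_{ij}=\hat w^\top D\hat z+u^\top V^\top\hat z+e_i^\top Uu'.$$
The last two terms are $O(\eta v)$ by Step 2. By (C.1), the first has modulus at most
$$\alpha\|D^{\sf s}\|_{\rm F}+\alpha^2\|D^{\sf b}\|_1\lesssim\mu r\varepsilon+\mu^2r^2\varepsilon^2/v\lesssim\eta v.$$
More than half of the groups obey this bound, and so does their median. Finally, $C_0\eta\le1$ when $C_{\sf s}$ is large. ∎

## Appendix D. Hiding a shift (Proof of Lemma 2)

By scaling, take $\sigma=2(k+2)$. Any noise bounded by $k+2$ then satisfies the tail condition. We identify finitely supported functions on $\mathbb Z$ with signed measures, and write $\delta_x$ for a point mass. Define
$$\nabla_1=\delta_1-\delta_{-1},\qquad\nabla_2=\delta_1-2\delta_0+\delta_{-1},\qquad\Gamma=\nabla_1*\nabla_2^{*k}. \tag{D.1}$$
The measure $\Gamma$ is odd and supported on $|x|\le k+1$. It integrates every polynomial of degree at most $2k$ to zero. Let $\nu$ be the uniform law on $\{-k-1,\dots,k+1\}$.

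**Step 1: moving the mean within the lattice.** For small $\theta>0$, we seek an odd measure $\zeta$, supported on $|x|\le k$, such that
$$\sum_x(\nu+\zeta)(x)\,(x-\theta)^m=0,\qquad m=1,3,\dots,2k-1. \tag{D.2}$$
This is a linear system for $\zeta(1),\dots,\zeta(k)$, with matrix $[(x-\theta)^m+(x+\theta)^m]_{m,x}$ and right side $O(\theta)$. At $\theta=0$, the matrix is an invertible rescaled Vandermonde matrix. Hence a solution exists with $\|\zeta\|_1\lesssim\theta$. Adding any multiple of $\Gamma$ preserves (D.2).

Since $\delta_x-\delta_{-x}=\nabla_1*(\delta_{x-1}+\delta_{x-3}+\dots+\delta_{1-x})$, we can write $\zeta=\nabla_1*\zeta_0$. Here $\zeta_0$ is even, is supported on $|x|<k$, and has $\|\zeta_0\|_1\lesssim\theta$.

If $\rho\le N^{-1/(2k+2)}$, this already proves the lemma. Take $\theta=cN^{-1/2}$ and magnitude $1$, and give $b\theta+E_{ij}$ the law $\nu+b\zeta$. By data processing, $\chi^2(F_1\|F_0)\lesssim\theta^2$, which suffices for small $c$.

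From now on, assume $\rho>N^{-1/(2k+2)}$, so that $\rho N\ge1$. For a small constant $c_0$, set
$$\ell=\lceil(\rho N)^{1/(4k+2)}\rceil,\qquad\theta=c_0\rho\,\ell^{-2k}\asymp\varepsilon(N).$$

**Step 2: the skewness profile.** We construct an even function $f$, supported on $|x|\le(2k+1)\ell$, such that
$$f(0)=0,\quad\sum_xf(x)=0,\quad\|f\|_\infty\lesssim\theta\ell^{2k-1},\quad\|\zeta-\Gamma*f\|_\infty\lesssim\theta\ell^{-2}. \tag{D.3}$$

Let $\Lambda(x)=(\ell-|x|)_+/\ell^2$, an even probability measure, and put $B=\delta_0-\Lambda$. Define
$$\gamma(x)=\tfrac12\Big(|x|-\sum_y\Lambda(y)|x-y|\Big).$$
This function is even and vanishes for $|x|\ge\ell$. It satisfies $\|\gamma\|_\infty\le\ell/2$, $\|\gamma\|_1\le\ell^2$ and $\nabla_2*\gamma=B$.

Set $f_0=\zeta_0*\gamma^{*k}*B$. It is even, has the required support and total mass zero, and obeys $\|f_0\|_\infty\lesssim\theta\ell^{2k-1}$. Furthermore,
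$$\zeta-\Gamma*f_0=\zeta*(\delta_0-B^{*(k+1)})=\zeta_0*(\nabla_1*\Lambda)*\sum_{j=0}^kB^{*j}.$$
Since $\|\nabla_1*\Lambda\|_\infty\le2\ell^{-2}$ and $\|B\|_1\le2$, the right side is $O(\theta\ell^{-2})$ uniformly.

It remains to arrange $f(0)=0$. Fix a smooth even function $\varphi$ supported in $(-1,1)$, with $\varphi(0)=1$. Put
$$\Phi(x)=\varphi(x/\ell)-\tfrac12\varphi(x/\ell-1)-\tfrac12\varphi(x/\ell+1).$$
Then $\Phi$ is even, $\Phi(0)=1$ and $\sum_x\Phi(x)=0$. Taylor's theorem gives $\|\Gamma*\Phi\|_\infty\lesssim\ell^{-2k-1}$. Therefore $f=f_0-f_0(0)\Phi$ satisfies (D.3).

**Step 3: the priors.** Let $m=(6k+4)\ell$ and $\widetilde Q(x)=c_m(m-|x|)_+^2$. Choose $c_m\asymp\ell^{-3}$ so that $Q=\widetilde Q-\widetilde Q(0)\delta_0$ is a probability measure. Since $\widetilde Q(0)\le1$, the number $\vartheta=1-\rho-\rho\widetilde Q(0)$ lies in $[0,1]$.

Under both priors, the magnitude is $a=|X|\ge1$, with $X\sim Q$. Under $\pi_0$, the noise law is $\nu$. Under $\pi_1$, given $a$, the variable $\theta+E_{ij}$ has law
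$$P_a=\nu+\zeta-\frac{\vartheta f(a)}{\rho\,Q(a)}\,\Gamma.$$
On the support of $f$ we have $Q\gtrsim1/\ell$. The coefficient of $\Gamma$ is thus $O(\theta\ell^{2k}/\rho)=O(c_0)$, and $P_a$ is a probability measure for small $c_0$. By (D.2), the noise obeys Assumption 4.

**Step 4: the divergence.** Because $Q$ and $f$ are even and $\sum f=0$,
$$F_1=\sum_{x:Q(x)>0}Q(x)\,[(1-\rho)\delta_0+\rho\delta_x]*P_{|x|}=(\vartheta\delta_0+\rho\widetilde Q)*(\nu+\zeta)-\vartheta f*\Gamma.$$
Similarly, $F_0=(\vartheta\delta_0+\rho\widetilde Q)*\nu$. Hence
$$F_1-F_0=\vartheta(\zeta-\Gamma*f)+\rho\,\widetilde Q*\zeta.$$

Let $t(x)=(m+k+1-|x|)_+$. Keeping the largest term in $\widetilde Q*\nu$ gives
$$F_0(x)\gtrsim\rho\,\ell^{-3}t(x)^2.$$
For $1\le y\le k$, we have $|\widetilde Q(x-y)-\widetilde Q(x+y)|\lesssim\ell^{-3}t(x)$, and $\zeta$ is odd. Also, $\zeta-\Gamma*f$ is supported on $|x|\le m/2$, where $t(x)\ge\ell$. Together with (D.3), these facts give
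$$|F_1(x)-F_0(x)|\lesssim\theta\,\ell^{-3}t(x).$$
Summing over the $O(\ell)$ points with $t(x)>0$ yields
$$\chi^2(F_1\|F_0)\lesssim\frac{\theta^2}{\rho\,\ell^2}=\frac{c_0^2\rho}{\ell^{4k+2}}\le\frac{c_0^2}N.$$
Taking $c_0$ small finishes the proof. ∎

## Appendix E. Failure of fixed thresholds (Proof of Theorem 4)

Take $L^\star=2\sigma n\mathbf 1\mathbf 1^\top$. Let $L$ be a minimizer and put $\Delta=L-L^\star$. We may assume $\|\Delta\|_1\le\sigma n^2$, since otherwise the claim holds.

By optimality, the matrix $G=\psi_\tau(\xi-\Delta)$ belongs to $\lambda\,\partial\|L\|_*$. Using $\|\Delta\|_*\le\|\Delta\|_1$, we find
$$\langle G,L^\star\rangle=\lambda\|L\|_*-\langle G,\Delta\rangle\ge\lambda(\|L^\star\|_*-2\|\Delta\|_*)\ge0.$$
In other words,
$$\sum_{i,j}\psi_\tau(\xi_{ij}-\Delta_{ij})\ge0. \tag{E.1}$$

Let $W$ have law proportional to the positive part of $\Gamma$ in (D.1). Since $\Gamma$ is odd, the odd moments of $W$ vanish through order $2k-1$. The variable $W$ takes nonzero integer values in $[-k,k+1]$, and $\mathbb P(W=k+1)>0$. Moreover, $\mathbb E\,\mathrm{sign}(W)$ is a positive multiple of
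$$\sum_{x\ge1}\Gamma(x)=(-1)^k\left[\binom{2k}k-\binom{2k}{k+1}\right]\ne0.$$
Let $W_{ij}$ be independent copies of $W$, and put $s=\sigma/(2k+2)$.

**Case 1: $\tau\ge s/2$.** Set $s'=s/(2k+2)$, $E_{ij}=-s'W_{ij}$ and $a_{ij}=\tau+ks'$. Then $|E_{ij}|\le\tau$, and
$$\psi_\tau(\xi_{ij})=\tau\,\mathrm{sign}(S^\star_{ij})+Y_{ij},\qquad Y_{ij}=E_{ij}\mathbf 1\{S^\star_{ij}=0\}-s'\mathbf 1\{S^\star_{ij}>0,\ W_{ij}=k+1\}.$$
The sum of the signs is nonpositive with probability at least $1/2$. Also $|Y_{ij}|\le\sigma$ and $\mathbb EY_{ij}\le-c\rho\sigma$. Since $\rho n\ge C$, Chebyshev's inequality gives $\sum Y_{ij}\le-c\rho\sigma n^2/2$ with probability at least $5/6$. On both events, (E.1) and the $1$-Lipschitz property of $\psi_\tau$ force $\|\Delta\|_1\gtrsim\rho\sigma n^2$.

**Case 2: $\tau<s/2$.** Set $a_{ij}=\sigma$ and $E_{ij}=\pm sW_{ij}$, with the common sign chosen so that $\mathbb E\,\mathrm{sign}(E_{ij})<0$. Then $|\xi_{ij}|\ge s$ and $\mathbb E\,\mathrm{sign}(\xi_{ij})\le-c$. Consequently,
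$$\psi_\tau(\xi_{ij}-\Delta_{ij})\le\tau\,\mathrm{sign}(\xi_{ij})+2\tau\mathbf 1\{|\Delta_{ij}|>s/2\}.$$
With probability $1-O(n^{-2})$, the signs sum to at most $-cn^2/2$. By (E.1), at least $cn^2/4$ entries then have error above $s/2$, so $\|\Delta\|_1\gtrsim\sigma n^2$. ∎

## References

- [ACL19] P. Alquier, V. Cottet, G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 2019.
- [ANW12] A. Agarwal, S. Negahban, M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.
- [BvH16] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- [Cat12] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
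- [CFMY21] Y. Chen, J. Fan, C. Ma, Y. Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data. *Ann. Statist.*, 2021. arXiv:2001.05484.
- [CLMW11] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.
- [CSPW11] V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.
- [DKPT23] I. Diakonikolas, S. Karmalkar, J. Park, C. Tzamos. First order stochastic optimization with oblivious noise. *NeurIPS*, 2023. arXiv:2408.02090.
- [dLN+21] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.
- [Hol19] M. Holland. Distribution-robust mean estimation via smoothed random perturbations. arXiv:1906.10300.
- [Hub64] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
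- [KG25] S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory*, 2025.
- [KLL+23] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023.
- [KLT17] O. Klopp, K. Lounici, A. Tsybakov. Robust matrix completion. *Probab. Theory Related Fields*, 2017.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [SX23] Y. Shen, D. Xia. Quantile and pseudo-Huber tensor decomposition. arXiv:2309.02698.
- [SZF20] Q. Sun, W.-X. Zhou, J. Fan. Adaptive Huber regression. *J. Amer. Statist. Assoc.*, 2020.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [WF22] B. Wang, J. Fan. Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.
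- [WL17] R. Wong, T. Lee. Matrix completion with noisy entries and outliers. *J. Mach. Learn. Res.*, 2017.
- [ZLW+10] Z. Zhou, X. Li, J. Wright, E. Candès, Y. Ma. Stable principal component pursuit. *ISIT*, 2010.
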